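\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\hM}{\widehat M}
\newcommand{\lin}{{\rm line}}
\newcommand{\one}{\mathbf 1}

\title{Matrix Completion from Noisy Entries in Operator Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incoherent $n\times n$ matrix of rank $r$ is perturbed by an arbitrary matrix $Z$, and a random fraction $p$ of the entries is revealed. Keshavan, Montanari and Oh reconstructed it with Frobenius error $O(\kappa^2\sqrt r\,\|Z^E\|_2/p)$, where $Z^E$ is the revealed noise and $\kappa$ the condition number. They required small noise and a sample size quadratic in $r$. We give a polynomial-time estimator with error $O(\|Z^E\|_2/p)$ in \emph{operator} norm, at every condition number and noise level. It uses the optimal $O(nr\log n)$ entries for $r\le n^{1-\delta}$, and $O(nr\log^{3/2}n)$ entries for all $r$. We also show that, if the noise may depend on the revealed positions, the same guarantee requires order $nr^2$ entries.
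\end{abstract}

\section{Introduction}

A completed matrix is often an intermediate object, from which one extracts singular values, principal directions or matrix-vector products. The accuracy of all of these is governed by the operator norm of the error. A Frobenius bound does not determine this norm to better than a factor $\sqrt r$, since it allows the whole error to lie in one direction.

Keshavan, Montanari and Oh \cite{KMO} identified the operator norm of the revealed noise as the quantity that controls the Frobenius error. We show that it controls each singular value of the error separately, and that it does so from essentially as few entries as noiseless recovery needs.

\subsection{Model Definition}

Let $M$ be an $m\times n$ matrix of rank $r$, with $m\ge n\ge2$. Write $P_U,P_V$ for the orthogonal projections onto its column and row spaces. We call $M$ \emph{$\mu$-incoherent} if
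\[
(P_U)_{ii}\le \mu r/m,\qquad (P_V)_{jj}\le \mu r/n\qquad\text{for all }i,j .
\]
We observe $N=M+Z$ on a set $E\subseteq[m]\times[n]$ that is uniformly random given its size, and we put $p=|E|/(mn)$. The matrix $Z$ is arbitrary but fixed. Random noise independent of $E$ is covered by conditioning. For a set $\cJ$ of positions, $\cP_\cJ$ sets the entries outside $\cJ$ to zero, and $Z^E=\cP_EZ$.

\subsection{Some Notations}

A \emph{line} of a matrix is a row or a column, and $W_i$ is row $i$ of $W$. The operator, Frobenius and nuclear norms are $\|W\|_2$, $\|W\|_F$ and $\|W\|_*$. Further, $\|W\|_\lin$ is the largest Euclidean norm of a line, $\|W\|_\infty=\max|W_{ij}|$, and $\circ$ is the entrywise product. Let
\[
L=\log m,\qquad \chi(x)=\min\Big\{\sqrt L,\ \frac{L}{\log(1/x)}\Big\}.
\]
Fix a sufficiently small numerical constant $\theta>0$, and set
\begin{equation}\label{eq:par}
\chi=\chi(p),\quad \nu=\frac{\theta^8p}{\chi L},\quad q=\frac{\theta^4p}{L},\quad p_0=\frac p{10},\quad T=\lceil3\log_2m\rceil .
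\end{equation}
We use the two norms
\[
\|W\|_\flat=\max\{\|W\|_2,\ \nu^{-1/2}\|W\|_\lin\},\qquad
\|W\|_\sharp=\max\{\|W\|_\flat,\ \nu^{-1}\|W\|_\infty\}.
\]

A \emph{batch of rate $\pi$} contains each position independently with probability $\pi$. From it one can extract mutually independent, possibly overlapping, batches with any rates $\pi_l$ such that $\sum\pi_l\le\pi$. To do so, retain each element with probability $(1-\prod(1-\pi_l))/\pi$. Give each retained element independent Bernoulli$(\pi_l)$ memberships, conditioned on not all being zero.

\subsection{Algorithm}

The estimator runs a procedure {\sc Refine} on each half of the data, and corrects each result with the other half.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Complete}$(\cP_EN,\,r)$}\\
\hline
1: & Split $E$ into $E_1,E_2$ by independent fair coins;\\
2: & For $a=1,2$, let $X^{(a)}=\text{\sc Refine}(E_a)$ and $R_a=\cP_{E_a}+\frac{2-p}{p}\cP_{E_{3-a}}$;\\
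3: & Let $\widehat Y=\frac12\sum_{a}\big[X^{(a)}+R_a(N-X^{(a)})\big]$;\\
4: & Output a best rank-$r$ approximation $\hM$ of $\widehat Y$.\\
\hline
\end{tabular}
\end{center}

{\sc Refine} treats its input as a batch of rate $p/2$ and extracts the following independent batches:
\[
\cA_0,\cA_1,\cH,\cH'\ \text{ of rate }p_0,\qquad
(\cJ_t)_{0\le t<T},\ (\cK_l,\cK'_l)_{1\le l\le2T}\ \text{ of rate }q .
\]
This is possible because $4p_0+5Tq\le p/2$. It computes an initial pair $(X_0,\tau_0)$, performs rounds $t=0,\dots,T-1$ at the scales $\tau_t=2^{-t}\tau_0$, and returns $X_T$. Each round consists of trimming, checking and merging. We now define these steps. Ties are broken by a fixed rule.

\medskip\noindent{\sf Incoherent projection.} Given $Y$, let $B$ minimize $\|Y(I-B)\|_2$ subject to $0\preceq B\preceq I$ and $B_{jj}\le\nu$ for all $j$. Let $\Pi(Y)$ be the spectral projection of $B$ for the interval $[1/2,1]$.

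\medskip\noindent{\sf Initialization.} Let $\widehat X$ minimize $\|X\|_*$ subject to $\cP_{\cA_0}X=\cP_{\cA_0}N$. Put
\[
X_0=\widehat X\,\Pi(\widehat X),\qquad \tau_0=\frac{\|\cP_{\cA_1}(N-X_0)\|_2}{\theta\sqrt{p\nu}} .
\]

\noindent{\sf Trimming.} In $q^{-1}\cP_{\cJ_t}(N-X_t)$, simultaneously set to zero all lines of norm greater than $2\theta\tau_t/\sqrt\chi$. Add $X_t$, and call the result $Y_t$.

\medskip\noindent{\sf Checking.} For a batch $\cJ$ of rate $\pi$, define the row estimate
\[
x_i(\cJ)=\big(X_t+\pi^{-1}\cP_\cJ(N-X_t)\big)_i\,\Pi(Y_t).
\]
Row $i$ goes in order through the batches $\cK_l$ that it has not used before, in this or an earlier round. It accepts the first one for which
\begin{equation}\label{eq:test}
\|x_i(\cK_l)-x_i(\cH)\|\le9\theta\sqrt\nu\,\tau_t .
\end{equation}
The accepted vectors $x_i(\cK_l)$ are the rows of a matrix $X^{\rm r}$. The same procedure for columns, with $\Pi(Y_t^T)$, $\cK'_l$ and $\cH'$, gives $X^{\rm c}$. If some line runs out of batches, {\sc Refine} stops and returns $X_t$.

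\medskip\noindent{\sf Merging.} Let $\beta_j$ minimize $\|Y_t\beta-X^{\rm c}e_j\|$ over $\|\beta\|\le\sqrt\nu$, and put $X^{\rm e}_{ij}=X^{\rm r}_i\beta_j$. Subject to $\|X-X_t\|_\sharp\le\tau_t$, let $X_{t+1}$ minimize
\begin{equation}\label{eq:merge}
\max\Big\{\|X-Y_t\|_2,\ \max_i\frac{\|(X-X^{\rm r})_i\|}{\sqrt\nu},\ \max_j\frac{\|(X-X^{\rm c})e_j\|}{\sqrt\nu},\ \frac{\|X-X^{\rm e}\|_\infty}{\nu}\Big\}.
\end{equation}

The algorithm is given neither $\mu$ nor the noise level. It solves $O(m\log m)$ semidefinite programs of polynomial size, which we regard as solved exactly. We make no claim of practical speed.

\subsection{Main Results}

\begin{thm}\label{thm:main}
There are numerical constants $C,C'$ with the following property. Let $M$ be $\mu$-incoherent of rank $r$, let $Z$ be any fixed matrix, and assume
\begin{equation}\label{eq:size}
|E|\ \ge\ C\,\chi(\mu r/n)\,\mu r\,m\log m .
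\end{equation}
Then, with probability at least $1-m^{-3}$,
\begin{equation}\label{eq:main}
\|\hM-M\|_2\ \le\ C'\,\frac{mn}{|E|}\,\|Z^E\|_2 .
\end{equation}
\end{thm}

The error has rank at most $2r$. Its Schatten $s$-norm is therefore at most $C'(2r)^{1/s}\|Z^E\|_2/p$, for all $s\ge1$ at once.

If $\mu r\le n\,m^{-\delta}$, then $\chi(\mu r/n)\le1/\delta$, and (\ref{eq:size}) asks for $O(\mu rm\log m)$ entries. This order is necessary even for $Z=0$ \cite{CT,H2}. Outside this range our sample size may exceed the optimum by a factor of at most $\sqrt{\log m}$, which we have not been able to remove.

The bound (\ref{eq:main}) is sharp up to its constant. The two instances $M=-Z=\pm\one\one^T$ give the same data, their targets are $2\sqrt{mn}$ apart, and $\|Z^E\|_2/p\le2\sqrt{mn}$ with high probability.

Our second result shows that $Z$ cannot be allowed to depend on $E$.

\begin{thm}\label{thm:lower}
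Let $m=n$, let $r\ge3$ be odd, and let $E$ be a batch of rate $p$, with $r\log n/n\le p\le1/2$. Let $\mathcal M$ be the set of $2$-incoherent rank-$r$ matrices with condition number at most $2$. Consider a measurable, possibly randomized estimator that recovers each $M\in\mathcal M$ with probability at least $0.9$ when $Z=0$. Then there are a fixed $M\in\mathcal M$ and a noise matrix $Z=Z(E)$ such that, with probability at least $1/2$,
\[
\|\hM-M\|_2\ >\ c\,\frac{r}{\sqrt{np}}\cdot\frac{\|Z^E\|_2}{p},
\]
where $c>0$ is a numerical constant.
\end{thm}

Thus (\ref{eq:main}) requires order $nr^2$ entries against noise chosen after the sample, whatever the running time.

\subsection{Noise Models}

For i.i.d.\ $N(0,\sigma^2)$ noise, $\|Z^E\|_2\le C\sigma\sqrt{pm}$ with high probability \cite[Theorem 1.3]{KMO}. Hence $\|\hM-M\|_2\le C\sigma\sqrt{m/p}$ for every $\sigma\ge0$. For deterministic $Z$, inequality (F2) below gives
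\[
\|\hM-M\|_2\le C\Big(\|Z\|_2+\frac{\|Z\|_\lin}{\sqrt p}+\frac{\|Z\|_\infty\sqrt{\log m}}{p}\Big).
\]
Suppose $M$ is the best rank-$r$ approximation of $N$, and the tail $Z$ is spread out enough for the first term to dominate. Then $\|\hM-N\|_2\le C\sigma_{r+1}(N)$, which is within a constant of what is possible with all entries in hand.

\subsection{Comparison with Other Approaches to Matrix Completion}

Let $\alpha=m/n$ and let $\kappa$ be the condition number of $M$. Theorem 1.2 of \cite{KMO} bounds the Frobenius error of {\sc OptSpace} by $C\kappa^2\sqrt r\|Z^E\|_2/p$. It assumes that this quantity is below $\sigma_r(M)$, and that
\[
|E|\ge Cm\kappa^2\max\{\mu r\log n,\ (\mu^2\vee\mu_1^2)r^2\kappa^4\sqrt\alpha\},
\]
where $\mu_1$ is a second incoherence parameter. Up to constants, this condition always implies (\ref{eq:size}). Indeed, either $\mu r\sqrt\alpha\ge L^{3/2}$, or else $n/(\mu r)\ge m/L^3$, in which case $\chi(\mu r/n)=O(1)$ and $L=O(\log n)$.

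Using a different estimator, Theorem \ref{thm:main} therefore strengthens the norm, makes the sample size linear in $\mu r$, and removes $\kappa$, $\mu_1$ and the restriction on the noise level. The proof in \cite{KMO} also tolerates noise that depends on $E$. By Theorem \ref{thm:lower}, that feature cannot be kept in operator norm at our sample size.

The closest operator norm guarantee we know is that of Chen, Chi, Fan, Ma and Yan \cite{CCFMY}. For square matrices and sufficiently small i.i.d.\ noise, they obtain error $O(\kappa\sigma\sqrt{n/p})$ from order $\kappa^4\mu^2r^2n\log^3n$ entries. Lounici \cite{Lou} needs no conditioning assumption, but his bound involves $\|M\|_\infty$ and does not vanish with the noise. Hardt and Wootters \cite{HW} allow deterministic noise and depend logarithmically on $\kappa$, at the price of a higher power of $r$. The stability bounds of \cite{CP,KLLST} are in Frobenius norm and lose polynomial factors in $n$ or $r$.

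The sample size $\mu rn\log n$ was recently reached for nuclear norm minimization by Hariri \cite{H1} and Yan et al.\ \cite{Yan}, and for a nonconvex method by Hariri \cite{H2}. These recovery theorems assume $Z=0$.

\subsection{Related Work and the Role of Checking}

Up to normalization, $\|\cdot\|_\sharp$ is the norm of Cai, Lu and You \cite{CLY}, who reduce it geometrically in the noiseless problem. They spend order $\mu r\log n$ fresh entries per row at each scale, so that no row fails. We spend only $O(\chi\mu r)$ per attempt, and a row that fails tries again. Failures are detected with one batch $\cH$ that serves all scales. It remains valid because each of its rows affects the computation through only $O(\log m)$ bits. This is the description-length principle of adaptive data analysis \cite{BH,Dwork}, applied one row at a time.

Several other ingredients are borrowed. Repairing lines after a partial spectral step appears in \cite{KLLST}. Trimming of sparse matrices goes back to \cite{FO,KMO}; see also \cite{LLV}. Correcting each half of the data with the other follows \cite{XY}. The initialization combines the certificate of \cite{Yan} with the argument of \cite{CP}.

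\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminary Remarks and Definitions}

We fix $p$ and let $E$ be a batch of rate $p$. ``With high probability'' (w.h.p.) means with failure probability $O(m^{-10})$. We intersect $O(m)$ such events. The value $pmn$ is the mode of $|E|$, so it has probability at least $1/(mn+1)$. Conditioning on it gives the theorem in the fixed-size model.

Constants $C$ do not depend on $\theta$. The constant in (\ref{eq:size}) is chosen after $\theta$, and it forces $m$ to be large. We claim that
\[
\nu\ \ge\ \nu_0:=\mu r/n\ \ge\ 1/m .
\]
If $p\le\sqrt{\nu_0}$ or $\chi(\nu_0)=\sqrt L$, then $\chi(p)\le2\chi(\nu_0)$ and the claim follows from (\ref{eq:size}). Otherwise $p/\nu_0\ge\nu_0^{-1/2}\ge e^{\sqrt L/2}\ge\theta^{-8}L^{3/2}$, which also suffices. Hence the diagonals of $P_U$ and $P_V$ are at most $\nu$.

Put $k=\theta^2/q$. Since $\chi\ge1$, (\ref{eq:par}) gives
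\begin{equation}\label{eq:rel}
\nu/q=\theta^4/\chi,\qquad k\nu\le\theta^6,\qquad pk=L/\theta^2,\qquad \nu L\le\theta^8p .
\end{equation}

We use four standard facts.
\begin{itemize}
\item[(F1)] \cite{Tropp} Let $S$ be a sum of independent $D\times D$ matrices between $0$ and $bI$. Then $\|S\|_2\le2\|\E S\|_2+bs$ except with probability $De^{-s}$. If $\E S\succeq\lambda I$, then $S\succeq\lambda I/2$ except with probability $De^{-\lambda/(8b)}$.
\item[(F2)] \cite[Corollary 3.12 and Remark 3.13]{BvH} Let $F$ be $m\times n$ with independent centered entries bounded by $b$, whose variances sum to at most $v^2$ on each line. Then $\|F\|_2\le C(v+b\sqrt s)$ except with probability $2me^{-s}$.
\item[(F3)] \cite{Pin} For independent centered vectors $h_l$ in a Hilbert space and $s\ge2$,
\[
\Big(\E\big\|\sum h_l\big\|^s\Big)^{1/s}\le C\sqrt s\Big(\sum\E\|h_l\|^2\Big)^{1/2}+Cs\big(\E\max\|h_l\|^s\big)^{1/s}.
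\]
\item[(F4)] If $W$ has at most $b$ nonzero entries per line, then $\|W\|_2\le\sqrt b\,\|W\|_\lin$. Indeed, $\|W\|_2$ is at most the largest $\ell_1$ norm of a line.
\end{itemize}

Finally, for every $Y$ the projection $\Pi=\Pi(Y)$ satisfies
\begin{equation}\label{eq:proj}
\Pi_{jj}\le2\nu,\qquad \|M(I-\Pi)\|_2\le4\|Y-M\|_2,\qquad \|M_i(I-\Pi)\|\le4\sqrt\nu\,\|Y-M\|_2 .
\end{equation}
To see this, note that $P_V$ is feasible for $B$. So $\|Y(I-B)\|_2\le\|Y-M\|_2$, and hence $\|M(I-B)\|_2\le2\|Y-M\|_2$. Now use $\Pi\preceq2B$, $I-\Pi\preceq4(I-B)^2$ and $M_i=(P_U)_iM$.

\subsection{Auxiliary Lemmas and Proof of Theorem \ref{thm:main}}

The first lemma says that the sampled norm controls a fixed matrix outside a sparse set.

\begin{lemma}\label{lem:read}
For every matrix $W$ there is a set $\cO(W)$, with at most $k$ positions per line, with the following property. Let $W'=W-\cP_{\cO(W)}W$. If $\cJ$ is a batch of rate $\pi\in[p_0,p]$, then w.h.p.
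\[
\|W'\|_\flat\le C\|\cP_\cJ W\|_2/\sqrt{p\nu}.
\]
\end{lemma}

Write $\cO=\cO(Z)$, $Z'=Z-\cP_\cO Z$, $\zeta=\|Z^E\|_2$ and $\tau_*=\zeta/\sqrt{p\nu}$. Call round $t$ \emph{regular} if it is reached, $\tau_t>0$, and
\[
\|M-X_t\|_\sharp\le\tau_t,\qquad \|Z'\|_\flat\le\theta\tau_t .
\]
Since $Z'$ is deterministic, regularity is decided before the round begins.

\begin{lemma}\label{lem:init}
W.h.p., $\tau_0\le m^3\tau_*$ and $\|M-X_0\|_\sharp\le\max\{\tau_0,C\tau_*\}$.
\end{lemma}

\begin{lemma}\label{lem:trim}
Conditionally on any history for which round $t$ is regular, w.h.p.\ $\|Y_t-M\|_2\le C\theta\tau_t$.
\end{lemma}

\begin{lemma}\label{lem:check}
For each row $i$, w.h.p.\ the following holds for all $t<T$. If rounds $0,\dots,t$ are regular and $\tau_*\le\theta\tau_t$, then row $i$ accepts a vector $x$ in round $t$, and
\[
\|x-M_i\Pi(Y_t)\|\le16\theta\sqrt\nu\,\tau_t .
\]
The same statement holds for each column.
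\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider one call of {\sc Refine}. Assume the conclusions of the lemmas, with Lemma \ref{lem:read} applied to $Z$ and $E$. Choose $\bar\tau=C\tau_*/\theta$ so that
\[
\max\{\tau_*,\|Z'\|_\flat\}\le\theta\bar\tau,\qquad \|M-X_0\|_\sharp\le\max\{\tau_0,\bar\tau\}.
\]

Suppose rounds $0,\dots,t$ are regular and $\tau_t>\bar\tau$. By Lemmas \ref{lem:trim} and \ref{lem:check} and by (\ref{eq:proj}), with $\varepsilon=C\theta\tau_t$,
\[
\|Y_t-M\|_2\le\varepsilon,\qquad \|(X^{\rm r}-M)_i\|\le\sqrt\nu\,\varepsilon,\qquad \|(X^{\rm c}-M)e_j\|\le\sqrt\nu\,\varepsilon .
\]
The vector $P_Ve_j$ is feasible for $\beta_j$, so $\|Y_t\beta_j-X^{\rm c}e_j\|\le2\sqrt\nu\varepsilon$. It follows that $\|M(\beta_j-e_j)\|\le4\sqrt\nu\varepsilon$, and
\[
|X^{\rm e}_{ij}-M_{ij}|\le\|(X^{\rm r}-M)_i\|\,\|\beta_j\|+\sqrt\nu\,\|M(\beta_j-e_j)\|\le5\nu\varepsilon .
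\]
Thus $M$ is feasible in (\ref{eq:merge}), with value at most $5\varepsilon$. Consequently $\|X_{t+1}-M\|_\sharp\le10\varepsilon\le\tau_{t+1}$.

Let $t_*$ be the first index with $\tau_{t_*}\le\bar\tau$. Lemma \ref{lem:init} gives $t_*\le T$. By induction, $X_{t_*}$ is computed and $\|X_{t_*}-M\|_\sharp\le\bar\tau$. The constraint in the merging step limits all later movement to $2\tau_{t_*}$. Therefore
\begin{equation}\label{eq:refine}
\|X^{(a)}-M\|_\sharp\le3\bar\tau=\frac{C\zeta}{\theta\sqrt{p\nu}},\qquad a=1,2 .
\end{equation}

Since $R_1+R_2=2\cP_E/p$,
\[
\widehat Y-M=\frac{Z^E}{p}+\frac12\sum_{a}(R_a-I)(M-X^{(a)}).
\]
Condition on $E_1$ and on the internal randomness of the first call. Then $E_2$ is a batch of rate $p/(2-p)$ in the complement of $E_1$. Hence $(R_1-I)(M-X^{(1)})$ vanishes on $E_1$ and has independent centered entries elsewhere. By (F2) and (\ref{eq:rel}), its operator norm is w.h.p.\ at most
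\[
C\big(\sqrt{\nu/p}+\nu\sqrt L/p\big)\|M-X^{(1)}\|_\sharp\le C\sqrt{\nu/p}\,\|M-X^{(1)}\|_\sharp .
\]
The same holds for $a=2$. With (\ref{eq:refine}), this gives $\|\widehat Y-M\|_2\le C\zeta/(\theta p)$. Finally, $\|\hM-M\|_2\le2\|\widehat Y-M\|_2$ because $M$ has rank $r$.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:read} and \ref{lem:init}}

\begin{proof}[Proof of Lemma \ref{lem:read}]
If each line of $W$ has at most $k$ nonzero entries, let $\cO(W)$ be the support. Otherwise, by continuity, there is $z>0$ with
\[
\max_{\text{lines}}\ \sum\min\{W_{ij}^2/z^2,1\}=k .
\]
Let $\cO(W)=\{(i,j):|W_{ij}|>z\}$. This set has at most $k$ positions per line. Also $\|W'\|_\infty\le z$ and $\|W'\|_\lin\le z\sqrt k$.

Put $\xi=\|\cP_\cJ W\|_2$ and recall that $pk=L/\theta^2$. The scalar case of (F1), applied to a maximizing line, gives $\xi^2\ge z^2\pi k/2$ w.h.p. So $\|W'\|_\lin\le C\xi/\sqrt p$.

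Again by (F1), w.h.p.\ $\cO(W)\cap\cJ$ has at most $3pk$ positions per line. Then (F4) gives $\|\cP_\cJ(W-W')\|_2\le\sqrt{3pk}\,\xi$. By (F2), w.h.p.
\[
\|\cP_\cJ W'-\pi W'\|_2\le Cz(\sqrt{pk}+\sqrt L)\le C\xi .
\]
Hence $\pi\|W'\|_2\le C\sqrt{pk}\,\xi$. As $k\le1/\nu$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
Let $\Delta=M-X_0$ and $\Pi=\Pi(\widehat X)$. By (\ref{eq:proj}) and Lemma \ref{lem:crude} in the appendix, w.h.p.\ $\|\Delta\|_2\le5\|\widehat X-M\|_2\le Cm^{3/2}\zeta$. Therefore
\[
\|\cP_{\cA_1}(N-X_0)\|_2\le\|\Delta\|_F+\|Z^E\|_F\le Cm^2\zeta,
\]
which proves the first claim.

For the second, note that $(I-P_U)\Delta(I-\Pi)=0$. So $\Delta=P_U\Delta+\Delta\Pi-P_U\Delta\Pi$, and
\begin{equation}\label{eq:flat}
\|\Delta\|_\infty\le(1+2\sqrt2)\,\nu\|\Delta\|_\flat\le4\nu\|\Delta\|_\flat .
\end{equation}
Apply Lemma \ref{lem:read} to $W=N-X_0=\Delta+Z$ with the independent batch $\cA_1$, and to $Z$ with $E$. The matrix $G=W'-Z'$ then satisfies $\|G\|_\flat\le C(\theta\tau_0+\tau_*)$. It agrees with $\Delta$ outside $\mathcal S=\cO(W)\cup\cO$, which has at most $2k$ positions per line. By (F4) and (\ref{eq:flat}),
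\[
\|\Delta\|_\flat\le\|G-\cP_{\mathcal S}G\|_\flat+\|\cP_{\mathcal S}\Delta\|_\flat\le2\|G\|_\flat+4\sqrt{2k\nu}\,\|\Delta\|_\flat .
\]
Since $k\nu\le\theta^6$, the last term can be absorbed. Thus $\|\Delta\|_\sharp\le4\|\Delta\|_\flat\le C(\theta\tau_0+\tau_*)$, which gives the claim for small $\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trim}}

We need a bound for random signs on a locally sparse graph. It is a variant of Seginer's bound \cite{Seg}, and we include a direct proof. More general estimates for such matrices are studied in \cite{Lat}.

\begin{lemma}\label{lem:signs}
Let $A$ be $m\times n$ with $\|A\|_\lin\le1$. Suppose that, in the bipartite graph of its nonzero entries, every nonempty subgraph with at most $h$ edges has a vertex of degree at most $c$. For independent uniform signs $\epsilon_{ij}$,
\[
\E\|\epsilon\circ A\|_2^{2h}\le2m\,\big(16e(c+1)\big)^h .
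\]
\end{lemma}

\begin{proof}
Expand the trace of the $2h$-th power of the symmetric dilation. This bounds the expectation by
\[
\sum_{v_0}\sum_f w(v_0,f)\prod_gA_g^{2f_g}.
\]
Here $f$ assigns nonnegative integers of total $h$ to the edges $g$, and its support is connected and contains the vertex $v_0$. The number $w(v_0,f)$ counts closed walks from $v_0$ that traverse each $g$ exactly $2f_g$ times.

For each $(v_0,f)$, give every edge of the support an \emph{owner} among its endpoints, as follows. Choose a spanning tree rooted at $v_0$, and let the parent own each tree edge. In the remaining graph, repeatedly remove a vertex of degree at most $c$ and give its edges to their other endpoints. Each vertex now has at most $c+1$ incident edges that it does not own. Let $f_v$ be the sum of $f_g$ over the edges owned by $v$, and let $o(g)$ be the owner of $g$.

Consider the killed random walk on the support that leaves $v$ along an owned edge $g$ with probability $f_g/(2f_v)$, and along each other incident edge with probability $1/(2c+2)$. A walk counted by $w(v_0,f)$ and its reversal together cross $g$ exactly $2f_g$ times in each direction. The geometric mean of their probabilities is therefore
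\[
\prod_g\Big(\frac{f_g}{4(c+1)f_{o(g)}}\Big)^{f_g}.
\]
The arithmetic means sum to at most one over all these walks. Using $x^x\le e^xx!$ and $x!\le x^x$, we get
\[
w(v_0,f)\le\big(4e(c+1)\big)^h\,\frac{\prod_vf_v!}{\prod_gf_g!}.
\]
It remains to show, for fixed $v_0$, that
\begin{equation}\label{eq:count}
\sum_f\frac{\prod_vf_v!}{\prod_gf_g!}\prod_gA_g^{2f_g}\le4^h .
\end{equation}

List the vertices in breadth-first order from $v_0$, crossing edges only away from their owners and breaking ties by label. Because of the tree, this reaches the whole support. The numbers $f_v$ in this order, padded with zeros, form a sequence $(b_0,\dots,b_h)$ with sum $h$. There are $\binom{2h}h\le4^h$ such sequences.

Fix one, and explore the graph at random. The $l$-th listed vertex $v$ draws $b_l$ neighbors independently, choosing $u$ with probability $A_{vu}^2$ and aborting with the remaining probability. New vertices are appended in order of label. The term of $f$ in (\ref{eq:count}) is the probability that each vertex draws exactly its owned edges, with multiplicities $f_g$. Different $f$ give disjoint events. So the terms with a given sequence sum to at most one, which proves (\ref{eq:count}).
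\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trim}]
Drop the index $t$. Put $\Delta=M-X$, $\rho=2\sqrt\nu\tau$ and
\[
a=\frac{\rho}{\theta\sqrt q}=\frac{2\theta\tau}{\sqrt\chi}.
\]
Let $H=q^{-1}\cP_\cJ(\Delta+Z)$, and let the diagonal $0$--$1$ matrices $\Theta,\Theta'$ select its rows and columns of norm at most $a$. Then $Y-M=\Theta H\Theta'-\Delta$.

\emph{Large entries.} Obtain $W$ from $\Delta+Z$ by setting to zero those entries in $\cO$ that exceed $qa$ in absolute value. Let $\bar H=q^{-1}\cP_\cJ W$. If such an entry is sampled, its row is trimmed, so $\Theta H\Theta'=\Theta\bar H\Theta'$. Outside $\cO$, $W$ equals $\Delta+Z'$, whose lines have norm at most $\rho$. The lines of $\cP_\cO W$ have norm at most $\sqrt k\,qa=\rho$. Hence, by (F4),
\begin{equation}\label{eq:large}
\|W\|_\lin^2\le2\rho^2,\qquad \|W-\Delta\|_2\le\|Z'\|_2+2\rho\sqrt k\le2\theta\tau .
\end{equation}

\emph{Trimmed lines.} Row $i$ is trimmed only if $\cJ$ meets $\cO$ in that row, or $\|\bar H_i\|>a$. Since $\E\|\bar H_i\|^2\le2\rho^2/q=2\theta^2a^2$, this has probability at most $kq+2\theta^2=3\theta^2$. Rows are trimmed independently. Applying (F1) to $\sum_i(1-\Theta_{ii})\Delta_i^T\Delta_i$ gives, w.h.p.,
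\[
\|(I-\Theta)\Delta\|_2^2\le6\theta^2\tau^2+C\nu L\tau^2\le7\theta^2\tau^2 .
\]
The same holds for columns. With (\ref{eq:large}), we obtain $\|\Theta W\Theta'-\Delta\|_2\le C\theta\tau$.

\emph{Fluctuation.} It remains to bound $\Theta(\bar H-W)\Theta'$. Let $\bar H'$ be an independent copy of $\bar H$, and write $\E',\prob'$ for integration over it. Put $A=\bar H-\bar H'$, so that $\bar H-W=\E'A$. Define diagonal matrices $D,D'$ and a matrix $\widetilde A$ by
\[
D_{ii}=1+\frac{\|A_i\|^2}{a^2},\qquad D'_{jj}=1+\frac{\|Ae_j\|^2}{a^2},\qquad \widetilde A=a^{-1}D^{-1/2}AD'^{-1/2}.
\]
Then $\|\widetilde A\|_\lin\le1$. Given the absolute values of the entries of $A$, the signs of $\widetilde A$ are independent and uniform. Its support lies in a batch of rate at most $2q$.

Take $h=\lceil L\rceil$. We verify the hypothesis of Lemma \ref{lem:signs} with $c=C\chi$. A graph with at most $h$ edges has minimum degree at most $\sqrt{2h}$, which settles the case $\chi=\sqrt L$. Otherwise $p=m^{-1/\chi}$. Let $b=\lceil20\chi\rceil$. The probability that some $v\le2h$ vertices span $bv$ edges is at most
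\[
\sum_{v=1}^{2h}(2m)^v\binom{v^2}{bv}(2q)^{bv}\le\sum_{v=1}^{2h}\big(2m(2evq)^b\big)^v\le\sum_{v\ge1}(2mp^b)^v=O(m^{-19}).
\]
Outside this event, $c=2b$ works. Lemma \ref{lem:signs} and Markov's inequality now give $\prob\{\|\widetilde A\|_2>\Lambda\}\le m^{-12}$ for $\Lambda=C\sqrt\chi$. Thus, w.h.p.\ over $\cJ$, we have $\prob'\{\|\widetilde A\|_2>\Lambda\}\le1/m$.

Let $x,y$ be unit vectors supported on the retained rows and columns. For a retained row, $\E'D_{ii}\le3+4\theta^2\le4$, and likewise for a retained column. Also $\|A\|_2\le\|W\|_F/q\le am$ always. Therefore
\[
|x^T(\bar H-W)y|\le\frac{a\Lambda}{2}\,\E'\big(x^TDx+y^TD'y\big)+am\,\prob'\{\|\widetilde A\|_2>\Lambda\}\le4a\Lambda+a\le C\theta\tau .
\]
Taking the supremum over $x,y$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:check}}

Fix $i$. In a given round write $\Delta=M-X_t$, $\Pi=\Pi(Y_t)$ and $\tau=\tau_t$.

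\emph{The reused batch.} First let $(\Delta,\Pi,\tau)$ be deterministic, with $\|\Delta\|_\sharp\le\tau$ and $\Pi_{jj}\le2\nu$. Let $S$ be the diagonal projection onto $\{j:(i,j)\in\cH\}$. The vector $\Delta_i(S/p_0-I)\Pi$ is a sum of independent centered terms. Their norms are at most $\sqrt2\nu^{3/2}\tau/p_0$, and their total variance is at most $2\nu^2\tau^2/p_0$. Apply (F3) with Markov's inequality to this sum, and (F1) to $\Pi S\Pi$, both with $s=CL$. By (\ref{eq:rel}),
\begin{equation}\label{eq:hold}
\|\Delta_i(S/p_0-I)\Pi\|\le\theta\sqrt\nu\,\tau,\qquad \|S\Pi\|_2^2\le3p_0,
\end{equation}
except with probability $m^{-10}/(T4^T)$. Here we used $T\le CL$.

The actual triples depend on $S$. Condition on all the batches except row $i$ of $\cH$. The procedure accesses $S$ only through the outcomes of the tests (\ref{eq:test}) for row $i$, and there are at most $2T$ of these. For each string in $\{0,1\}^{2T}$, consider the run in which these outcomes are read from the string. That run does not depend on $S$, and it produces at most $T$ triples. The actual run is one of these $4^T$ runs. By a union bound, w.h.p.\ (\ref{eq:hold}) holds in all its regular rounds.

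Now
\[
x_i(\cH)-M_i\Pi=\Delta_i(S/p_0-I)\Pi+Z_iS\Pi/p_0,
\]
and $\|Z_iS\|\le\zeta$ because $\cH\subseteq E$. In a regular round with $\tau_*\le\theta\tau$, it follows that
\begin{equation}\label{eq:ref}
\|x_i(\cH)-M_i\Pi\|\le\theta\sqrt\nu\tau+\sqrt{30}\,\zeta/\sqrt p\le7\theta\sqrt\nu\tau .
\end{equation}

\emph{The fresh batches.} Call $l$ \emph{unlucky} if row $i$ uses $\cK_l$ in a regular round, and either $\cK_l$ meets $\cO$ in row $i$, or
\[
\big\|\big((q^{-1}\cP_{\cK_l}-I)(\Delta+Z')\big)_i\Pi\big\|>\theta\sqrt\nu\tau .
\]
Condition on all the batches except row $i$ of $\cK_l,\cK_{l+1},\dots$. This determines which earlier indices are unlucky, whether $\cK_l$ is used by row $i$, and with which triple. In a regular round, the displayed norm has second moment at most $(2\nu/q)\,4\nu\tau^2\le8\theta^4\nu\tau^2$. So $l$ is unlucky with conditional probability at most $kq+8\theta^2=9\theta^2$. The probability of $T$ or more unlucky indices is then at most $\binom{2T}T(9\theta^2)^T\le m^{-10}$.

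If $\cK_l$ is used in a regular round and $l$ is not unlucky, then
\[
\|x_i(\cK_l)-M_i\Pi\|\le\theta\sqrt\nu\tau+\|Z'_i\|\le2\theta\sqrt\nu\tau .
\]
Under the hypotheses of the lemma, (\ref{eq:ref}) holds in rounds $0,\dots,t$, so every such batch is accepted. These rounds contain fewer than $T$ rejections and at most $T$ acceptances. Hence the $2T$ batches suffice. Any accepted vector is within $16\theta\sqrt\nu\tau$ of $M_i\Pi$, by (\ref{eq:test}) and (\ref{eq:ref}). The proof for columns is the same. \qed

\section{Proof of Theorem \ref{thm:lower}}

We construct a perturbation that has large operator norm but looks small on $E$. Put $d=np$ and $s=r-1$. Let $Q$ project onto the span of the vectors $(\cos(2\pi lj/n))_j$ and $(\sin(2\pi lj/n))_j$, for $1\le l\le s/2$. The matrix $K=nQ$ satisfies
\[
K\one=0,\qquad K_{jj}=s,\qquad |K_{jl}|\le s,\qquad \sum_lK_{jl}^2=ns .
\]
Let $K_0=K-sI$, so that $\|K_0\|_2\le n$. Let $\Xi_{ij}=1_{\{(i,j)\in E\}}-p$, and define
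\[
\Gamma=\Gamma(E)=(1-p)s\,\one\one^T-\Xi K .
\]
Since $\Gamma\one=(1-p)sn\one$, we have $\|\Gamma\|_2\ge sn/2$.

On $E$, the contribution of the diagonal of $K$ cancels the first term of $\Gamma$. Hence
\[
-\cP_E\Gamma=p\,\Xi K_0+\Xi\circ(\Xi K_0).
\]
As $d\ge\log n$, (F2) gives $\E\|\Xi\|_2\le C\sqrt d$. The first term therefore has expected norm at most $Cd^{3/2}$.

The second term is a matrix-valued quadratic form in independent centered variables, with no diagonal terms. By decoupling \cite[Section 6.1]{Ver}, the expected norm of such a form is at most four times that of the form in which one factor is replaced by an independent copy $\Xi'$. Applying (F2) to $\Xi'$, and then the scalar Bernstein inequality, we get
\[
\E\|\Xi'\circ(\Xi K_0)\|_2\le C\sqrt d\;\E\|\Xi K_0\|_\infty\le C\sqrt d\,\big(\sqrt{ds\log n}+s\log n\big)\le Cd^{3/2}.
\]
So, with probability at least $0.9$, we have $\|\cP_E\Gamma\|_2/p\le Cn\sqrt d$, and then
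\begin{equation}\label{eq:gap}
\|\Gamma\|_2>c\,\frac r{\sqrt d}\cdot\frac{\|\cP_E\Gamma\|_2}p .
\end{equation}

Let $M_0=Q+\one\one^T/n$. This is a rank-$r$ projection with diagonal $r/n$. The linear space $\{W:WM_0=W\}$ contains $M_0$ and every $\Gamma(E)$. A small ball around $M_0$ in this space lies in $\mathcal M$. Draw $M$ uniformly from that ball, independently of $E$.

There are finitely many sets $E$. For small enough $t>0$, the laws of $(E,M+t\Gamma(E))$ and $(E,M)$ are therefore within $0.1$ in total variation. With $Z=t\Gamma(E)$, the estimator then outputs $M+Z$ with probability at least $0.8$. By averaging, this holds for some fixed $M$ in the ball. For that $M$, with probability at least $0.7$, the error equals $t\Gamma$ and (\ref{eq:gap}) holds. \qed

\appendix
\section{Two Lemmas on Nuclear Norm Minimization}

Let $\cT W=P_UW+WP_V-P_UWP_V$ and $\cT^\perp=I-\cT$. Note that $\|\cT e_ie_j^T\|_F^2\le2\nu$. Let $D_0$ be obtained from $M$ by replacing its nonzero singular values by one. The next lemma and its method of proof are due to Yan et al.\ \cite{Yan}. We give the argument because we need it for rectangular matrices and independent sampling.

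\begin{lemma}\label{lem:cert}
W.h.p.\ there is a matrix $G$ supported on $\cA_0$ with $\|\cT G-D_0\|_F\le1/m$ and $\|\cT^\perp G\|_2\le1/2$.
\end{lemma}

\begin{proof}
Let $K=\lceil20\log_2m\rceil$. Extract from $\cA_0$ a family of $2K$ independent batches of rate $q$. Let $S_l$ be their sampling operators divided by $q$, and let $B_l=\cT(I-S_l)$. With averages taken over ordered tuples of distinct labels, put
\[
D_j=\operatorname{avg}B_{l_j}\cdots B_{l_1}D_0,\qquad G_j=\operatorname{avg}S_{l_{j+1}}B_{l_j}\cdots B_{l_1}D_0,\qquad G=\sum_{j=0}^{K-1}G_j .
\]
Then $\cT G_j=D_j-D_{j+1}$, so $\cT G=D_0-D_K$. Since $\E\|B_lW\|_F^2\le(2\nu/q)\|W\|_F^2$, Jensen's inequality gives $\E\|D_K\|_F^2\le r2^{-K}$. This proves the first bound.

Fix $j<K$, and let $b=\lfloor K/(j+1)\rfloor$ and $s=2b$. Thus $s(j+1)\ge K$. Take $j$ groups of $b$ labels and one group of $K$ labels, all disjoint. Let $\bar B_1,\dots,\bar B_j$ and $\bar S$ be the corresponding group averages. By multilinearity, $G_j-D_j$ is the average of $(\bar S-I)\bar B_j\cdots\bar B_1D_0$ over all permutations of the labels. By Jensen's inequality, it suffices to bound the $s$-th moment of the norm of this product. Define
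\[
\Psi(W)=\sum_{\text{lines }w\text{ of }W}\|w\|^s+\nu^{1-s/2}\sum_{u,v}|W_{uv}|^s .
\]
From $\|D_0\|_\lin^2\le\nu$ and $\|D_0\|_\infty\le\nu$ we get $\Psi(D_0)\le3m\nu^{s/2}$. We claim that
\begin{equation}\label{eq:psi}
\E\Psi(\bar B_1W)\le(C\theta^2)^s\,\Psi(W).
\end{equation}

Let $\ell$ be the linear map extracting one line or one entry, and put $h_{uv}=W_{uv}\,\ell(\cT e_ue_v^T)$. By (F3), using $s=2b$ and $\nu/q\le\theta^4$,
\[
\E\|\ell(\bar B_1W)\|^s\le(C\theta^2)^s\Big[\Big(\nu^{-1}\sum\|h_{uv}\|^2\Big)^{s/2}+\nu^{1-s}\sum\|h_{uv}\|^s\Big].
\]
If $\ell$ extracts row $i$, then $\|h_{uv}\|^2\le\nu\,\omega_{iu}W_{uv}^2$, where $\omega_{iu}=1_{\{i=u\}}+(P_U)_{iu}^2/\nu$. The line sums of $\omega$ are at most $2$, so $\omega$ has norm at most $2$ on $\ell_{s/2}$. Summed over $i$, the bracket is thus at most $2^{s/2}\Psi(W)$. Columns are treated in the same way.

For entries, the symmetric matrix representing $\cT$ has entries bounded by $2\nu$, and their squares sum to at most $2\nu$ on each line. Summed over all entries, the bracket is thus at most $(2^{s/2}+2^{s-1})\sum|W_{uv}|^s$. This proves (\ref{eq:psi}).

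The matrix Bernstein inequality \cite{Tropp} bounds the $L^s$ norm of $\|\sum F_l\|_2$ by $C(\sqrt{(s+L)v}+(s+L)R)$. Here the $F_l$ are independent centered $m\times n$ matrices with $\|F_l\|_2\le R$, and $v$ bounds the norms of $\sum\E F_lF_l^T$ and $\sum\E F_l^TF_l$. For $(\bar S-I)W$ we can take $v=\|W\|_\lin^2/(Kq)$ and $R=\|W\|_\infty/(Kq)$. As $s+L\le3K$,
\[
\E\|(\bar S-I)W\|_2^s\le C^s\Big(\frac{\|W\|_\lin}{\sqrt q}+\frac{\|W\|_\infty}q\Big)^s\le(C\theta^2)^s\,\nu^{-s/2-1}\,\Psi(W).
\]
Together with (\ref{eq:psi}), this gives $\E\|G_j-D_j\|_2^s\le3m^2(C\theta^2)^{s(j+1)}$. Hence $\|G_j-D_j\|_2\le3^{-j-1}$ except with probability $3m^22^{-K}$. Summing over $j$ proves the second bound, because $\cT^\perp D_j=0$ and $\cT^\perp$ does not increase the operator norm.
\end{proof}

\begin{lemma}\label{lem:crude}
W.h.p., $\|\widehat X-M\|_F\le Cm^{3/2}\zeta$.
\end{lemma}

\begin{proof}
Let $H=\widehat X-M$ and $z=\|\cP_{\cA_0}H\|_F=\|\cP_{\cA_0}Z\|_F\le\sqrt m\,\zeta$. By (F1), w.h.p.\ $\cT\cP_{\cA_0}\cT\succeq(p_0/2)\cT$. Since $2/p_0\le m$,
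\[
\|\cT H\|_F\le\sqrt m\,\big(z+\|\cT^\perp H\|_*\big).
\]
The matrix $M+\cP_{\cA_0}Z$ is feasible, so $\|\widehat X\|_*\le\|M\|_*+\sqrt m\,z$. The matrix $G$ of Lemma \ref{lem:cert} has $\|G\|_F\le2\sqrt m$. The subgradient inequality for the nuclear norm gives
\[
\sqrt m\,z\ \ge\ \langle D_0,H\rangle+\|\cT^\perp H\|_*\ \ge\ -2\sqrt m\,z-\frac1m\|\cT H\|_F+\frac12\|\cT^\perp H\|_* .
\]
The two displays imply $\|\cT^\perp H\|_*\le C\sqrt m\,z$, and then $\|H\|_F\le Cmz$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BvH} A.~S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{BH} A. Blum and M. Hardt. The ladder: a reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
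\bibitem{CP} E. Cand\`es and Y. Plan. Matrix completion with noise. \emph{Proc. IEEE} 98, 2010.
\bibitem{CT} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{CCFMY} Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.
\bibitem{FO} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.
\bibitem{HW} M. Hardt and M. Wootters. Fast matrix completion without the condition number. \emph{COLT}, 2014.
\bibitem{H1} E. Hariri. Optimal matrix completion. arXiv:2611.40571.
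\bibitem{H2} E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023.
\bibitem{KMO} R.~H. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{Lat} R. Lata{\l}a. On the spectral norm of Rademacher matrices. arXiv:2405.13656.
\bibitem{LLV} C.~M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.
\bibitem{Lou} K. Lounici. Optimal spectral norm rates for noisy low-rank matrix completion. arXiv:1110.5346.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{Seg} Y. Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.} 9, 2000.
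\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XY} D. Xia and M. Yuan. Statistical inferences of linear forms for noisy matrix completion. \emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\end{thebibliography}

\end{document}
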